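\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\vect}{vec}

\title{Unwrapping ReLU Networks with a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graph or tensor ReLU network is affine on each activation region, with
coefficients that Villani and McBurney expressed through masked Kronecker
products. This paper gives a shorter route to their result. First, we prove the
graph and tensor decompositions together, from the definitions, with one
coordinate equation and one telescoping sum. Second, we correct a transpose and a
layer index in the printed formulas. Finally, we show that the same argument gives
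the inequalities defining each region and the exact error of a local model outside
it.
\end{abstract}

\noindent\textbf{Keywords:} ReLU Networks, Graph Neural Networks, Tensor Neural
Networks, Local Linear Models

\section{Introduction}

An exact formula for the output of a neural network lets us inspect its behaviour
without fitting a surrogate. \citet{villani} give such formulas for Graph
Convolutional Networks in their main theorem (their Theorem~2), and for tensor
networks in its generalisation (their Theorem~3). They vectorise each architecture
and then invoke the feed-forward theorem of \citet{sudjianto}, which is proved by
expanding the network through all its layers. In this paper we avoid both the
appeal to that theorem and the expansion. We multiply each preactivation by the
masked weights that lie between it and the output. From one layer to the next this
quantity changes only by a bias term, and adding up the changes gives the weight
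formula and the bias formula together.

\textbf{Related Work.} The closest proofs are the two just described.
\citet{balestriero} obtain local affine maps by composing spline operators.
Expansions over paths are given by \citet{gonon} for acyclic architectures and by
\citet{lu} for graph networks, while \citet{bosca} write the forward pass as a
unitriangular linear system. \citet{srinivas} use homogeneity to split the output
into an input-gradient term and bias-gradient terms; our sum is a derivative-free
form of their identity. For networks without biases, \citet{zhang} argue layer by
layer from $\sigma(t)=\sigma'(t)t$. Following a quantity that is conserved across
layers is the principle of relevance propagation \citep{bach}, and the telescoping
step is the classical summation-factor method for linear recurrences. The
Kronecker form of a Tucker product is also standard \citep{kolda}. We claim none of
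these ideas, only their arrangement into a short proof. No cited result is assumed
in that proof.

\textbf{Roadmap.} Section~\ref{sec:geom} fixes notation, states the theorems and
compares the proof with earlier ones. Section~\ref{sec:cons} draws two
consequences. The Appendices hold the proofs, and Appendix~\ref{app:main} is the
entire proof of both theorems.

\section{Unwrapping Geometric Neural Networks}\label{sec:geom}

This section states the decomposition for graph networks and then for tensor
networks. We first define, entry by entry, the three products that occur in the
statements.

\subsection{Preliminaries}

We regard a tensor $X$ as a column vector whose entries are labelled by
multi-indices $i=(i_1,\dots,i_k)$ and listed in lexicographic order. We write
$\vect(X)$ when we want to stress this. The \textbf{Tucker product}, the
\textbf{Kronecker product} and the \textbf{Hadamard product with a row} are defined
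by
\begin{equation}\label{eq:defs}
\begin{gathered}
\llbracket X;A_1,\dots,A_k\rrbracket_j=\sum_i X_i\prod_{r=1}^k (A_r)_{i_rj_r},\\
(B_1\otimes\dots\otimes B_k)_{ji}=\prod_{r=1}^k (B_r)_{j_ri_r},
\qquad
(K\odot p^T)_{ji}=K_{ji}\,p_i .
\end{gathered}
\end{equation}

Let $\sigma(t)=\max\{0,t\}$ act entry-wise. A \textbf{ReLU network} $\cN$ with
$L\ge 0$ hidden layers computes
\begin{equation}\label{eq:net}
\begin{gathered}
u^{(0)}=\vect(X),\qquad u^{(1)}=W^{(0)}u^{(0)}+b^{(0)},\\
u^{(l+1)}=F^{(l)}\big(\sigma(u^{(l)})\big)+b^{(l)}\quad(1\le l\le L),
\qquad \cN(X)=u^{(L+1)}.
\end{gathered}
\end{equation}
The linear maps $F^{(l)}$ specify the architecture. The matrix $W^{(0)}$ is
arbitrary, so the first layer may be a graph layer, a tensor layer or any other
linear map. A network that ends with a ReLU is the case $F^{(L)}=\mathrm{id}$,
$b^{(L)}=0$.

The \textbf{activation pattern} $\bP(X)$ consists of the vectors $\bP^{(l)}(X)$,
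$1\le l\le L$, where $\bP^{(l)}_i(X)$ is $1$ if the preactivation $u^{(l)}_i$ is
positive and $0$ otherwise. The \textbf{activation region} of a pattern $\bP$ is
$\cR^{\bP}=\{X:\bP(X)=\bP\}$.

\subsection{Unwrapping Graph and Tensor Neural Networks}

\begin{definition}[\textbf{Graph Convolutional Network}]
A Graph Convolutional Network on $k$ nodes is a network \eqref{eq:net} with
\[
F^{(l)}(\chi)=A^{(l)}\chi W^{(l)},\qquad
\chi\in\mathbb{R}^{k\times n_l},\quad A^{(l)}\in\mathbb{R}^{k\times k},\quad
W^{(l)}\in\mathbb{R}^{n_l\times n_{l+1}}.
\]
The entry $\chi_{vf}$ for node $v$ and feature $f$ carries the label $(f,v)$, so
that $\vect$ stacks columns as usual.
\end{definition}

The graph operators $A^{(l)}$ are arbitrary and may vary with the layer. The main
theorem reads as follows.

\begin{theorem}[\textbf{Local Linear Model of a Graph Network}]\label{thm:graph}
Let $\cN$ be a Graph Convolutional Network, let $z$ be any input, and put
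\[
M^{(l)}=\big(W^{(l)T}\otimes A^{(l)}\big)\odot\bP^{(l)}(z)^T
\qquad(1\le l\le L).
\]
Then, for every $X\in\cR^{\bP(z)}$,
\begin{equation}\label{eq:llm}
\cN(X)=\eta^{\bP(z)}(X):=w^{\bP(z)T}\vect(X)+b^{\bP(z)},
\end{equation}
where
\begin{equation}\label{eq:coef}
\begin{aligned}
w^{\bP(z)T}&=M^{(L)}\cdots M^{(1)}W^{(0)},\\
b^{\bP(z)}&=\sum_{l=1}^{L}M^{(L)}\cdots M^{(l)}\,b^{(l-1)}+b^{(L)}.
\end{aligned}
\end{equation}
\end{theorem}

A graph layer acts on two modes, features and nodes. Allowing any number of modes
gives the general statement.

\begin{definition}[\textbf{Tensor Neural Network}]
A Tensor Neural Network is a network \eqref{eq:net} with
$F^{(l)}(\chi)=\llbracket\chi;A_1^{(l)},\dots,A_{k_l}^{(l)}\rrbracket$, for matrices
of compatible sizes. Between layers, the entries may be regrouped into a different
number of modes, keeping their order.
\end{definition}

\begin{theorem}[\textbf{Local Linear Model of a Tensor Network}]\label{thm:tensor}
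For a Tensor Neural Network and any input $z$, equations \eqref{eq:llm} and
\eqref{eq:coef} hold for every $X\in\cR^{\bP(z)}$, with
\[
M^{(l)}=\Big(\bigotimes_{r=1}^{k_l}A_r^{(l)T}\Big)\odot\bP^{(l)}(z)^T
\qquad(1\le l\le L).
\]
\end{theorem}

These are Theorems~2 and~3 of \citet{villani}, with no added hypothesis. To make
the dimensions agree, we read their pattern as one bit per neuron, their Hadamard
product as in \eqref{eq:defs}, their $W^{(0)}$ as acting on $\vect(X)$, and their
product of matrices as $w^T$. We also correct two slips: the printed graph formula
omits the transpose of $W^{(l)}$, and the printed tensor formula takes its factors
from layer $h$ where layer $L+1-h$ is needed. Appendix~\ref{app:slips} shows that
both corrections are necessary. The transposes on the tensor factors, printed only
in the bias formula, belong in the weight formula too.

\subsection{Comparison with Earlier Proofs}

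The proof in \citet{villani} rests on a vectorisation identity for matrices, a
second one for Tucker products, a third for Hadamard products, and the theorem of
\citet{sudjianto}. The proof of that theorem substitutes each layer into the next,
collects a growing sum of products for the last activation, applies the output
layer, and regroups the products.

Two choices remove most of this work.
\begin{itemize}
\item \emph{We follow preactivations.} The factor $M^{(l)}$ in the statement is then
exactly the linear part of the step from $u^{(l)}$ to $u^{(l+1)}$. Reading off one
entry shows this, and does the job of all three vectorisation identities. No
product has to be regrouped.
\item \emph{We compare consecutive layers at the output.} No closed form for any
hidden layer is needed, and all the biases are treated alike.
\end{itemize}
The feed-forward theorem comes out as the case $k_l=1$. The Tucker structure serves
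only to name a coefficient, so the same proof gives \eqref{eq:llm} and
\eqref{eq:coef} for arbitrary linear layers: take
$M^{(l)}=K^{(l)}\odot\bP^{(l)}(z)^T$, where $K^{(l)}$ is the matrix of $F^{(l)}$.

The other known routes need further steps to reach \eqref{eq:coef}. A path
expansion must be established and then summed back into matrix products, and a
unitriangular system must still be solved. The homogeneity argument needs the chain
rule to identify its coefficients, and separate care where a preactivation
vanishes. This can happen on a whole region: for $\sigma(x)-\sigma(-x)$, the region
of $z=0$ is $\{0\}$, where \eqref{eq:coef} gives weight $0$ although the derivative
is $1$. The proof below makes no such case distinction. The earlier arguments are
themselves elementary, so the gain is one of economy and involves no new technique.

\section{Consequences of the Decomposition}\label{sec:cons}

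In this section $\cN$ is a graph or tensor network and $\bP$ is any binary pattern,
whether or not an input realises it. Define $M^{(l)}$ and $\eta^{\bP}$ as above,
with $\bP$ in place of $\bP(z)$.

\subsection{Half Space Conditions}

The proof uses nothing about the shape of the regions. Their known description by
half-spaces \citep[Lemma~1]{sudjianto} follows from it. Let $\eta_l^{\bP}$ be the
affine map \eqref{eq:llm} for the network cut off at $u^{(l)}$. It depends on the
pattern only through $\bP^{(1)},\dots,\bP^{(l-1)}$.

\begin{corollary}[\textbf{Inequalities of a Region}]\label{cor:half}
An input $X$ lies in $\cR^{\bP}$ if and only if, for all $1\le l\le L$ and all $i$,
\[
\eta_l^{\bP}(X)_i>0\ \text{ when }\bP_i^{(l)}=1,
\qquad
\eta_l^{\bP}(X)_i\le 0\ \text{ when }\bP_i^{(l)}=0 .
\]
In particular, every activation region is convex.
\end{corollary}

\subsection{Error Outside the Region}

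An explanation method may evaluate a local model at inputs that have left its
region. A neuron that has changed state then acts as an extra bias, in the manner
of the implicit biases of \citet{srinivas}.

\begin{corollary}[\textbf{Exact Error of a Local Model}]\label{cor:error}
For any input $X$, let $e_i^{(l)}=|u_i^{(l)}|$ if $\bP_i^{(l)}(X)\ne\bP_i^{(l)}$,
and $e_i^{(l)}=0$ otherwise. Then
\[
\cN(X)-\eta^{\bP}(X)=\sum_{l=1}^{L}M^{(L)}\cdots M^{(l+1)}\,F^{(l)}(e^{(l)}),
\]
where an empty product is the identity.
\end{corollary}

\begin{thebibliography}{99}

\bibitem[Bach et~al.(2015)]{bach}
S.~Bach, A.~Binder, G.~Montavon, F.~Klauschen, K.-R. M\"uller and W.~Samek.
On pixel-wise explanations for non-linear classifier decisions by layer-wise
relevance propagation. \emph{PLoS ONE} 10(7), 2015.

\bibitem[Balestriero and Baraniuk(2018)]{balestriero}
R.~Balestriero and R.~G. Baraniuk. A spline theory of deep networks.
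\emph{ICML}, 2018.

\bibitem[Bosca and Ghrist(2026)]{bosca}
V.~Bosca and R.~Ghrist. Neural networks as local-to-global computations.
arXiv:2603.14831, 2026.

\bibitem[Gonon et~al.(2024)]{gonon}
A.~Gonon, N.~Brisebarre, E.~Riccietti and R.~Gribonval. A path-norm toolkit for
modern networks: consequences, promises and challenges. \emph{ICLR}, 2024.
arXiv:2310.01225.

\bibitem[Kolda and Bader(2009)]{kolda}
T.~G. Kolda and B.~W. Bader. Tensor decompositions and applications.
\emph{SIAM Review} 51(3), 455--500, 2009.

\bibitem[Lu et~al.(2024)]{lu}
S.~Lu, K.~G. Mills, J.~He, B.~Liu and D.~Niu. GOAt: explaining graph neural networks
via graph output attribution. \emph{ICLR}, 2024. arXiv:2401.14578.

\bibitem[Srinivas and Fleuret(2019)]{srinivas}
S.~Srinivas and F.~Fleuret. Full-gradient representation for neural network
visualization. \emph{NeurIPS}, 2019. arXiv:1905.00780.

\bibitem[Sudjianto et~al.(2020)]{sudjianto}
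A.~Sudjianto, W.~Knauth, R.~Singh, Z.~Yang and A.~Zhang. Unwrapping the black box of
deep ReLU networks: interpretability, diagnostics, and simplification.
arXiv:2011.04041, 2020.

\bibitem[Villani and McBurney(2023)]{villani}
M.~J. Villani and P.~McBurney. Unwrapping all ReLU networks.
arXiv:2305.09424, 2023.

\bibitem[Zhang et~al.(2019)]{zhang}
G.~Zhang, C.~Wang, B.~Xu and R.~Grosse. Three mechanisms of weight decay
regularization. \emph{ICLR}, 2019. arXiv:1810.12281.

\end{thebibliography}

\appendix

\section{Proof of the Graph and Tensor Decompositions}\label{app:main}

\begin{proof}
Take a tensor network and $X\in\cR^{\bP(z)}$, so that
$\sigma(u_i^{(l)})=\bP_i^{(l)}(z)\,u_i^{(l)}$ for $1\le l\le L$. By the definitions
\eqref{eq:defs} and \eqref{eq:net},
\begin{equation}\label{eq:step}
u_j^{(l+1)}-b_j^{(l)}
=\sum_i\Big(\prod_r (A_r^{(l)})_{i_rj_r}\Big)\bP_i^{(l)}(z)\,u_i^{(l)}
=\big(M^{(l)}u^{(l)}\big)_j .
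\end{equation}
Thus $u^{(l+1)}-M^{(l)}u^{(l)}=b^{(l)}$, which also holds for $l=0$ with
$M^{(0)}=W^{(0)}$. Put $G^{(l)}=M^{(L)}\cdots M^{(l)}$ and $G^{(L+1)}=I$. Since
$G^{(l)}=G^{(l+1)}M^{(l)}$,
\begin{equation}\label{eq:tele}
\cN(X)-G^{(0)}\vect(X)
=\sum_{l=0}^{L}\big(G^{(l+1)}u^{(l+1)}-G^{(l)}u^{(l)}\big)
=\sum_{l=0}^{L}G^{(l+1)}b^{(l)} .
\end{equation}
This is Theorem~\ref{thm:tensor}. Theorem~\ref{thm:graph} is its case
$A_1^{(l)}=W^{(l)}$, $A_2^{(l)}=A^{(l)T}$, because
$(A\chi W)_{v'f'}=\sum_{f,v}\chi_{vf}\,W_{ff'}\,(A^T)_{vv'}$.
\end{proof}

\section{Proof of the Half Space Conditions}

\begin{proof}
If $\bP(X)$ agrees with $\bP$ on all layers before $l$, then the decomposition at
$z=X$ of the network cut off at $u^{(l)}$ gives $u^{(l)}=\eta_l^{\bP}(X)$. Hence all
the inequalities of Corollary~\ref{cor:half} hold when $\bP(X)=\bP$. When
$\bP(X)\ne\bP$, one of them fails at the first layer where the patterns differ.
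\end{proof}

\section{Proof of the Error Formula}

\begin{proof}
Checking the two signs of $u_i^{(l)}$ gives
$\sigma(u_i^{(l)})=\bP_i^{(l)}u_i^{(l)}+e_i^{(l)}$. So, for $1\le l\le L$, equation
\eqref{eq:step} holds with $\bP$ in place of $\bP(z)$ and
$b^{(l)}+F^{(l)}(e^{(l)})$ in place of $b^{(l)}$. The same replacement in
\eqref{eq:tele} proves Corollary~\ref{cor:error}.
\end{proof}

\section{Necessity of the Two Corrections}\label{app:slips}

In both examples $X=z=0$ and every hidden neuron is active. The masks therefore play
no role, and the bias of the local model must equal the output.

\textbf{The transpose.} Take one node, $L=1$, $A^{(1)}=1$, $W^{(0)}=I_2$,
$b^{(0)}=(1,1)^T$, $b^{(1)}=0$ and
$W^{(1)}=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. The vectorised
output is $(0,1)^T$, as \eqref{eq:coef} predicts. The printed factor
$W^{(1)}\otimes A^{(1)}$ gives $(1,0)^T$.

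\textbf{The layer index.} Take one mode of size one, $L=2$, $W^{(0)}=A_1^{(1)}=1$,
$A_1^{(2)}=2$, $b^{(0)}=b^{(1)}=1$ and $b^{(2)}=0$. Then $u^{(1)}=1$, $u^{(2)}=2$ and
the output is $4$, as \eqref{eq:coef} predicts. The printed tensor formula gives
$A_1^{(1)}A_1^{(2)}b^{(0)}+A_1^{(1)}b^{(1)}=3$.

\end{document}
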